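# The dimensionality reduction principle for generalized additive models holds for every decision problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response is observed together with $J$ predictors, and $f^*=f_0^*+\sum_1^J f_j^*$ is the additive function with the largest expected log-likelihood in a working exponential family. Stone (1986) showed that $f^*$ can be estimated in $L^2$ at the univariate rate. We show that a sample of size $n$ can be transformed, with vanishing error in total variation, into $J$ independent univariate samples of size proportional to $n$ whose response functions are $f_1^*,\dots,f_J^*$. It can also be transformed into independent white noise observations of these functions. The design density is unknown and may be arbitrarily rough, and neither the family nor additivity need be correct. Univariate estimates, tests and confidence sets therefore carry over to general $J$. The smoothness requirement is Stone's, $p>1/2$, and it is necessary for the white noise reduction.

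*Key words and phrases.* Generalized additive model, misspecification, comparison of experiments, white noise, oracle property.

## 1. Introduction

The dimensionality reduction principle of Stone (1985) asserts that, as far as rates are concerned, an additive function of $J$ predictors is no harder to estimate than a function of one predictor. Stone (1986) established it for generalized additive models. In that paper $X=(X_1,\dots,X_J)$ has an unknown density on $[0,1]^J$, an exponential family serves as a working model for the response $Y$, and the target is the additive function $f^*$ with the largest expected log-likelihood. If the components of $f^*$ have smoothness $p>1/2$, an additive spline fitted by maximum likelihood has squared $L^2$ error of order $n^{-2p/(2p+1)}$, with corresponding rates for derivatives.

That theorem concerns one kind of loss and one kind of smoothness class. For other losses, other classes, tests and confidence sets, the principle has had to be proved case by case, usually for a correctly specified model.

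Here it is proved for all such problems at once, by reducing the data themselves to one dimension. From the original sample we manufacture $J$ independent univariate data sets, the $j$th of which is governed by $f_j^*$ alone. The other components, the design density and the conditional distribution of $Y$ disappear from its law. The cost is a constant factor in the sample size. For a single component this factor can essentially be removed, if a perturbation of the parametric order $n^{-1/2}$ is allowed.

## 2. Statement of results

The working family is $e^{b_1(\eta)y+b_2(\eta)}\nu(dy)$, $\eta\in\mathbb R$, and its mean is $b_3(\eta)$. Put $\ell(\eta,y)=-b_1(\eta)y-b_2(\eta)$. Primes denote derivatives in $\eta$. As in Stone (1986), $\nu$ is nondegenerate and concentrated on an interval $S$, $b_1'>0$, and
$$\ell''(\eta,y)>0\qquad(\eta\in\mathbb R,\ y\in S).\tag{1}$$
We add one requirement: $b_1$, and hence $b_2$ and $b_3$, are infinitely differentiable. This is automatic for canonical links. It holds in all five of Stone's examples (normal, logit, probit, Poisson and gamma).

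Fix $J\ge1$, $M>1$ and $p\in(0,1]$. The first four conditions are Stone's, with the constants displayed.

**Condition 1.** $X$ has a density $g$ on $[0,1]^J$ with $M^{-1}\le g\le M$.

**Condition 2.** $Y\in S$ almost surely.

**Condition 3.** $E(Y\mid X=x)=b_3(f(x))$ with $|f|\le M$.

**Condition 4.** $E(e^{|Y|/M}\mid X=x)\le M$.

By Theorem 1 of Stone (1986), $E\ell(a(X),Y)$ has an essentially unique and bounded minimizer among integrable additive functions $a$. Write it as
$$f^*(x)=f_0^*+\sum_1^Jf_j^*(x_j),\qquad Ef_j^*(X_j)=0.$$

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of Lebesgue measure. Let $\Pi_N$ replace a function on $[0,1]$ by its averages over $N$ equal intervals.

**Condition 5.** $\|f_j^*-\Pi_Nf_j^*\|\le MN^{-p}$ for $1\le j\le J$ and $N=1,2,4,\dots$.

Stone's Hölder condition of any order greater than $1/2$ implies Condition 5 with some $p>1/2$. So does a bound in a Besov space $B^s_{\pi,\infty}$ with $s>\max(1/2,1/\pi)$.

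Let $\mathcal P$ be the class of distributions satisfying Conditions 1–5. A *statistic* is a function of $n$ independent copies of $(X,Y)$ and of auxiliary random numbers. It may depend on $\mathcal P$, but not on the member of $\mathcal P$ that generated the data. All limits and order symbols in the theorems and proofs are uniform over $\mathcal P$, and $a_n\sim b_n$ means that $a_n/b_n$ and $b_n/a_n$ are bounded.

When $p>1/2$, choose $\beta>0$ with $p(1-\beta)>1/2$, and let $K\sim n^{1-\beta}$ be a power of two. The $K$ equal subintervals $I$ of $[0,1]$ are called *cells*. Set
$$s_j^2(I)=\frac{E[\ell'(f^*(X),Y)^2;\,X_j\in I]}{K\,\{E[\ell''(f^*(X),Y);\,X_j\in I]\}^2}.$$
This is the squared noise level of an oracle. Indeed $Ks_j^2(I)/n$ is the sandwich variance of the local maximum likelihood estimate of $f_j^*$ on $I$ when the rest of $f^*$ is known.

**Theorem 1.** *Suppose that $p>1/2$, and fix $j$ and $\kappa>0$. There is a statistic $(\hat\sigma,Z)$, with $\hat\sigma$ constant on cells and bounded away from zero, that has the following property. On a suitable probability space, with probability tending to one, $\hat\sigma^2\le s_j^2(I)+\kappa$ on every cell $I$ and*
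$$Z(t)=\int_0^t(f_j^*+e)+n^{-1/2}\int_0^t\hat\sigma\,dB,\qquad 0\le t\le1.$$
*Here $\|e\|=O_{\rm pr}(n^{-1/2})$, and $B$ is a standard Brownian motion independent of $(\hat\sigma,e)$.*

Given $(\hat\sigma,e)$, the Kullback–Leibler divergence caused by $e$ is $n\|e/\hat\sigma\|^2/2=O_{\rm pr}(1)$. The law of $(\hat\sigma,Z)$ is therefore contiguous to the one with $e=0$. Any error bound that holds with probability tending to one in that white noise model holds for $Z$, with the same constant.

The main result removes $e$ and treats all components together. The functions $f_j^*$ are uniformly bounded over $\mathcal P$ (see Section 3), say by $C_*$. Choose $y_-,y_+\in S$ with $y_-<b_3(-C_*)$ and $b_3(C_*)<y_+$. For $|h|\le C_*$, let $Q_h$ be the law of $(U,Y')$, where $U$ is uniform on $[0,1]$, $Y'\in\{y_-,y_+\}$ and $E(Y'\mid U)=b_3(h(U))$. This is Stone's model with one predictor and response function $h$.

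**Theorem 2.** *Suppose that $p>1/2$. There are constants $\sigma,c_0>0$ such that each of the following laws is within $o(1)$, in total variation, of the law of a statistic.*

(i) *The law of independent $Z_0,Z_1,\dots,Z_J$, where $Z_0$ is $N(f_0^*,\sigma^2/n)$ and*
$$dZ_j(t)=f_j^*(t)\,dt+\sigma n^{-1/2}\,dB_j(t),\qquad0\le t\le1,$$
*with $B_1,\dots,B_J$ standard Brownian motions.*

(ii) *The law of $J$ independent random samples of size $\lfloor c_0n\rfloor$, the $j$th drawn from $Q_{f_j^*}$.*

**Theorem 3.** *If $p\le1/2$ and $M$ is sufficiently large, then assertion (i) of Theorem 2 is false for every $\sigma>0$.*

By Theorem 2, every procedure for the univariate experiments has a counterpart for general $J$ with the same risk up to $o(1)$, for every sequence of losses with values in $[0,1]$. This covers rates in probability in any metric, adaptation to unknown smoothness, limit laws under shape restrictions, coverage of confidence sets, and level and power of tests. Conversely, a univariate sample becomes a $J$-variate one when independent uniform predictors are appended.

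For example, suppose that $f_j^*$ is Hölder of order $p_j>1/2$. Apply the case $J=1$ of Theorem 2 of Stone (1986) to the samples in (ii). This gives
$$\|\hat f_j^{(k)}-(f_j^*)^{(k)}\|^2=O_{\rm pr}\big(n^{-2(p_j-k)/(2p_j+1)}\big),\qquad 0\le k<p_j,$$
which is Stone's rate for general $J$, with each component at its own smoothness. Part (i) gives $(Z_0-f_0^*)^2=O_{\rm pr}(n^{-1})$. Stone left open whether his rate for the constant term is optimal. It is not, and the submodel with constant $f$ shows that $n^{-1}$ is.

The construction is meant as an existence proof. It splits the sample many times, it keeps $J$ fixed, and it says nothing new about the spline estimate computed from the original data.

Stone (1994) and Huang (1998) extended the $L^2$ rates to models with interactions. Horowitz and Mammen (2004) and Yu, Park and Mammen (2008) obtained pointwise oracle limits for particular estimates in models with a link, assuming twice differentiable components and a smooth design density. For additive regression, Horowitz, Klemelä and Mammen (2006), Wahl (2014) and Gregory, Mammen and Wahl (2021) proved oracle properties for several kinds of smoothers. Theorem 1 applies to arbitrary procedures and allows misspecification and rough designs.

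For one predictor and a correctly specified error law, equivalence with white noise is due to Brown and Low (1996) and Grama and Nussbaum (1998). The work closest to Theorem 2 is that of Jirak, Meister and Rohde (2026). They treat correctly specified additive regression with normal errors and a known design density, and they allow $J$ to grow. They prove equivalence with a white noise model in which an operator mixes the components. That model splits into independent univariate ones for pairwise independent predictors, and they also study an approximate splitting in a semiparametric setting. Theorem 2 is one-sided and gives up a constant. In return it separates the components for dependent predictors, and it removes the assumptions of a known design, a known error law, an identity link and an additive truth.

Several ideas in the proofs come from earlier work. Bias is removed with products of independent estimates, as in Robins et al. (2008) and Koltchinskii and Li (2023). An empirical Gram operator replaces a density estimate, as in Liu et al. (2017). The Hilbert–Schmidt character of the coupling between components is used by Wahl (2014) and by Jirak, Meister and Rohde (2026). Lou, Bresler and Pananjady (2024) turn signed deconvolution kernels into randomizations for known noise laws; Lemma 4 does so for an unknown law. Lemma 7 is the second moment method of Ingster and Suslina (2003), and Theorem 3 adapts an argument of Brown and Zhang (1998).

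## 3. Proof of Theorem 1

We first estimate $f^*$ with bias $o(n^{-1/2})$. With the other components replaced by such estimates, each cell poses a separate scalar problem. Its solution is then made Gaussian with an error so small that it can be summed over the cells.

The letters $c,C$ denote positive constants that do not depend on $n$ or on the member of $\mathcal P$. Put
$$\rho=K^{-p}=o(n^{-1/2}),\qquad\varepsilon=n^{-\beta/20},\qquad\delta=\varepsilon^{1/2},$$
and fix an integer $L$ with $\varepsilon^L\le1/n$. Write $|\xi|_t=(E|\xi|^t)^{1/t}$. Constants in bounds for this norm may depend on $t\ge2$. Expectation over $(X,Y)$ is denoted by $P$, and the average over a fresh block of $m$ observations by $P_m$. Statistics are defined arbitrarily on exceptional events.

For additive $a$, let $a_{[i]}$ be its $i$th component, normalized to have Lebesgue integral zero. A step function $h$ on $N$ equal intervals satisfies $\|h\|_\infty\le N^{1/2}\|h\|$. Summing over dyadic scales in Condition 5 therefore gives
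$$\|f_i^*-\Pi_Nf_i^*\|_\infty\le CN^{1/2-p}.\tag{2}$$
Inequality (4) of Stone (1986) gives $E\ell(a(X),Y)\ge c\int|a|-C$. Comparing $f^*$ with $0$ shows that $\int|f^*|\le C$. Together with (2) for $N=1$, this bounds $f^*$ and its components uniformly. Since $f^*$ is a minimizer,
$$P[\ell'(f^*,Y)a]=0\quad\text{for every bounded additive }a.\tag{3}$$

Let $\mathcal V$ be the space of additive functions whose components are constant on cells, and let $\Pi$ be the orthogonal projection onto it. The reproducing kernel of $\mathcal V$ is
$$k_x(x')=1-J+K\sum_{i=1}^J1\{x_i\text{ and }x_i'\text{ share a cell}\}.$$
Thus $\|k_x\|^2\le JK$ and $\int|k_x|\le2J$. In particular $\|a\|_\infty\le(JK)^{1/2}\|a\|$ on $\mathcal V$, and $\Pi$ is bounded in the supremum norm.

Suppose that $|u(x,y)|\le1+|y|$ and $n/\log^2n\le m\le n$. Since $m\ge K$, Rosenthal's inequality gives
$$|(P_m-P)(ua)|_t\le Cm^{-1/2}\|a\|,\qquad a\in\mathcal V.\tag{4}$$
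Apply this to the constant function and to the $JK$ functions $K1_I(x_i)$. The maximum of the resulting variables has $t$-norm at most $CK^{1/t}(K/m)^{1/2}$. Hence, for large $t$ and therefore for all $t$,
$$\big|\,\|(P_m-P)(uk_X)\|_\infty\big|_t=o(\varepsilon).\tag{5}$$

**Lemma 1.** *A block of size $m\sim n$ yields $\check f\in\mathcal V$ such that $\|\check f-f^*\|_\infty\le\varepsilon$ with probability tending to one.*

*Proof.* Let $N\sim n^{1/4}$ be a power of two, and minimize $P_m\ell(a,Y)$ over additive step functions on $N$ intervals. Let $a^\circ$ be obtained by applying $\Pi_N$ to the components of $f^*$. Put $\theta=(2p-1)/4$ and $r=N^{-1/2-\theta}$. On the ball $\|a-a^\circ\|\le r$ we have $\|a-f^*\|_\infty\le CN^{-\theta}=o(\varepsilon)$, by (2) and because $\beta<2p-1$.

By (1) and (3), $P\ell(a,Y)-P\ell(f^*,Y)$ lies between $c\|a-f^*\|^2$ and $C\|a-f^*\|^2$ on this ball. As $N^{-p}=o(r)$, it follows that $P[\ell(a,Y)-\ell(a^\circ,Y)]\ge cr^2$ on its boundary. On bounded sets $\ell(\cdot,y)$ has Lipschitz constant $C(1+|y|)$. Symmetrization and the contraction inequality give
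$$E\sup_{\|a-a^\circ\|\le r}\big|(P_m-P)[\ell(a,Y)-\ell(a^\circ,Y)]\big|\le Cr(N/n)^{1/2}=o(r^2).$$
By convexity, with probability tending to one a minimizer exists and every minimizer lies in the ball. ∎

Condition on such an $\check f$, and put $d=f^*-\check f$. Define
$$w_l(x,y)=\frac{\ell^{(l+1)}(\check f(x),y)}{l!},\qquad\psi(a_1,\dots,a_L)=\sum_{l=0}^Lw_l\,a_1\cdots a_l.$$
Then $|w_l|\le C(1+|y|)$ and $w_1>0$. The functions $\bar w_l(x)=g(x)E(w_l\mid X=x)$ are bounded, and $\bar w_1\ge c$. By (3) and Taylor's theorem, every bounded additive $a$ satisfies
$$|P(w_0a)|\le C\varepsilon\int|a|,\qquad|P[\psi(d,\dots,d)a]|\le\frac Cn\int|a|.\tag{6}$$

Define symmetric operators on $\mathcal V$ by
$$Ha=P(w_1ak_X)=\Pi(\bar w_1a),\qquad \hat Ha=P_m(w_1ak_X),$$
where $m\sim n$. The eigenvalues of $H$ lie in $[c,C]$. Let $P_I$ be the conditional law, or expectation, given $X_j\in I$. Put $h_I=P_Iw_1\in[c,C]$, and let $\hat h_I$ be its sample version from the block used for $\hat H$.

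**Lemma 2.** *With probability tending to one, $\|\hat H-H\|\le\varepsilon$, $\max_I|\hat h_I-h_I|\le\varepsilon$, and $\|\hat H^{-1}a\|_\infty\le C\|a\|_\infty$ for all $a\in\mathcal V$.*

*Proof.* We use the matrix Bernstein inequality [Tropp (2012)] in the following form. Consider $m$ independent copies of a nonnegative definite matrix of order $q$ with norm at most $R$ and with bounded mean. Their average differs from the mean by more than $\epsilon\le1$ with probability at most $2q\exp(-cm\epsilon^2/R)$.

By Condition 4, discarding terms with $|Y|>\log^2n$ changes $H$ by $o(1/n)$ and, with probability tending to one, leaves $\hat H$ unchanged. The first assertion follows with $R=CK\log^2n$. The second follows from (4) in the same way as (5).

For the third, suppose that $Ha=u$, so that $\|a\|\le C\|u\|$. Take the inner product with $K1_I(x_i)$. Since $a-a_{[i]}$ does not depend on $x_i$, we get $c|a_{[i]}|\le\|u\|_\infty+C\|a\|$ on $I$. So $H^{-1}$ is bounded in the supremum norm. So is $\hat H$, with probability tending to one, by (5) and the inequality $|k_x|\le k_x+2J$.

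Consequently $\Delta=\mathrm{Id}-H^{-1}\hat H$ satisfies
$$\|\Delta^s\|_{\infty\to\infty}\le\min\{C^s,\ (JK)^{1/2}(C\varepsilon)^s\}.$$
In the series $\hat H^{-1}=\sum_{s\ge0}\Delta^sH^{-1}$, use the first bound for $s<L$ and the second for $s\ge L$. ∎

The two blocks used so far will be called *preliminary*. From now on we condition on them and assume the conclusions of Lemmas 1 and 2.

**Lemma 3.** *Let $n/\log^2n\le m\le n$. A bounded number of fresh blocks of size $m$ yield $D\in\mathcal V$ such that, for all $t\ge2$ and $a\in L^2$,*
$$\text{(a) }\big|\,\|D\|_\infty\big|_t\le C\varepsilon,\qquad\text{(b) }\|ED-d\|\le C\rho,\qquad\text{(c) }|\langle D-ED,a\rangle|_t\le Cm^{-1/2}\|a\|.$$
*They also yield estimates $\tilde f_i$ of $f_i^*$, $0\le i\le J$, satisfying the analogues of (b) and (c).*

*Proof.* We begin with a product bound. If $D^1,\dots,D^l$ are independent copies of any random function $D$ satisfying (a) and (c), then
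$$\big|\langle D^1\cdots D^l-(ED)^l,a\rangle\big|_t\le C\varepsilon^{l-1}m^{-1/2}\|a\|.\tag{7}$$
To see this, write the difference as $\sum_i(ED)^{i-1}(D^i-ED)D^{i+1}\cdots D^l$ and apply (c) to $D^i$, conditionally on the other copies.

Set $D_0=0$. Given the rule for computing $D_s$, apply it to disjoint data to get independent copies $D^1,\dots,D^L$. With one more block, put
$$D_{s+1}=D^1-\hat H^{-1}P_m[\psi(D^1,\dots,D^L)k_X].$$
We take $D=D_L$, which uses at most $L^L$ blocks.

Property (a) holds for each $D_s$ by induction. Apply (5) conditionally on the copies to control $P_m-P$. In the remaining term, $\|P(w_0k_X)\|_\infty\le C\varepsilon$ by (6), and every other summand contains $D^1$. Lemma 2 controls $\hat H^{-1}$.

Property (c) also holds by induction. With $a'=\hat H^{-1}\Pi a$,
$$\langle D_{s+1},a\rangle=\langle D^1,a\rangle-\sum_{l=0}^L\langle D^1\cdots D^l,\bar w_la'\rangle-(P_m-P)(\psi a').$$
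Use (7) for the sum, and use (4), conditionally on the copies, for the last term.

By independence, $ED_{s+1}=\Gamma(ED_s)$, where
$$\Gamma(a)=a-\hat H^{-1}\Pi\sum_{l=0}^L\bar w_la^l.$$
On $\{a\in\mathcal V:\|a\|_\infty\le C\varepsilon\}$ this map has Lipschitz constant $O(\varepsilon)$ in $L^2$, because $\|\mathrm{Id}-\hat H^{-1}H\|\le C\varepsilon$. Also $\|d-\Pi d\|\le C\rho$, so (6) gives $\|\Gamma(\Pi d)-\Pi d\|\le C\rho$. Therefore $\|ED_L-\Pi d\|\le C(\rho+\varepsilon^L)$, which proves (b).

Finally let $\tilde f=\check f+D$. With one more block, put $\tilde f_0=P_m\tilde f$ and $\tilde f_i=\tilde f_{[i]}-P_m\tilde f_{[i]}$. Their biases are $O(\rho)$ by (b). The centered version of $P_m\tilde f$ is $(P_m-P)\tilde f+\langle D-ED,g\rangle$, whose $t$-norm is $O(m^{-1/2})$ by (4), (a) and (c). The same argument applies to $P_m\tilde f_{[i]}$. ∎

The next lemma does not involve the additive model.

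**Lemma 4.** *Fix $\tau,A>0$. Let $W_1,\dots,W_G$ be independent with a common unknown law having mean $\mu$, variance $v$, and absolute central moments bounded by given constants $C_2,C_3,\dots$. There are statistics $\hat v$ and $\xi$ such that $|\hat v-v|\le G^{-1/4}$ with probability $1-O(G^{-A})$. On that event, the conditional law of $\xi$ given $\hat v$ is within $O(G^{-A})$ of $N(\mu,(\hat v+\tau)/G)$ in total variation.*

*Proof.* Let $R\ge3$ be an integer greater than $5A$. Set aside $R+1$ groups of $\lceil G^{3/4}\rceil$ variables. Let $\bar W$ be the mean of the remaining $G'=(1-o(1))G$ variables, and put $U=\sqrt{G'}(\bar W-\mu)$.

Let $\hat v$ be the sample variance of the first group. Its error is $O(G^{-3/8})$ in every $t$-norm, which gives the first assertion. Condition on $\hat v$, with $|\hat v-v|\le G^{-1/4}$. Put $\tau'=(\hat v+\tau)G'/G-\hat v$, which lies in $[\tau/2,\tau]$ for large $G$.

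Let $\gamma_l$ be the cumulants of $W_1$, and define
$$u(\omega)=(v-\hat v)\frac{(i\omega)^2}2+\sum_{l=3}^R\gamma_l\,G'^{\,1-l/2}\frac{(i\omega)^l}{l!}.$$
Taylor expansion of the logarithm of the characteristic function gives, for $|\omega|\le\log G$,
$$Ee^{i\omega U}=\exp\{-\hat v\omega^2/2+u(\omega)+O(G^{-R/5})\}.\tag{8}$$
From each of the other $R$ groups, estimate $v,\gamma_3,\dots,\gamma_R$ by Fisher's $k$-statistics, which are unbiased and translation invariant. This gives independent unbiased estimates $u_1,\dots,u_R$ of $u$. Their coefficients are $O(G^{-1/4})$ in every $t$-norm.

Define the real function $q$ by
$$\int e^{i\omega z}q(z)\,dz=e^{-\tau'\omega^2/2}\sum_{l=0}^R\frac{(-1)^l}{l!}u_1(\omega)\cdots u_l(\omega).$$
Then $\int q=1$ and $q=(1+Q)\varphi_{\tau'}$. Here $\varphi_{\tau'}$ is the $N(0,\tau')$ density, and $Q$ is a polynomial of degree at most $R^2$ whose coefficients are $O(G^{-1/4})$ in every $t$-norm. The negative part of $1+Q$ is at most $|Q|^t$. Hence $E\int q^-=O(G^{-t/4})$ for every $t$.

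Draw $\zeta$ from the density $q^+/\int q^+$, and set $\xi=\bar W+\zeta/\sqrt{G'}$. That density is within $2\int q^-$ of $q$ in $L^1$. So the density of $U+\zeta$ is within $O(G^{-A})$ in $L^1$ of the convolution $\bar q$ of $Eq$ with the law of $U$. By independence, the Fourier transform of $\bar q$ is
$$Ee^{i\omega U}\;e^{-\tau'\omega^2/2}\sum_{l=0}^R\frac{(-u(\omega))^l}{l!}.$$
By (8), this differs from $e^{-(\hat v+\tau')\omega^2/2}$ by $O(G^{-R/5})$ when $|\omega|\le\log G$. Outside that range, the absolute integrals of both functions are smaller than any power of $G$. Fourier inversion gives
$$\|\bar q-\varphi_{\hat v+\tau'}\|_\infty=O(G^{-R/5}\log G).$$
Both functions integrate to one, so their $L^1$ distance is
$$2\int(\varphi_{\hat v+\tau'}-\bar q)^+\le O(G^{-R/5}\log^2G)+2\int_{|z|>\log G}\varphi_{\hat v+\tau'}+2E\int q^-=O(G^{-A}).$$
Since $(\hat v+\tau')/G'=(\hat v+\tau)/G$, the lemma follows. ∎

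Take $L$ independent copies $D^i$ of the estimate in Lemma 3, with $m\sim n$, and put $F^i=D^i-D^i_{[j]}$. These functions do not depend on $x_j$, and they satisfy (a) and (c). In particular, $\max_i\|F^i\|_\infty\le\delta$ with probability tending to one. Let $d_I$ be the average of $d_{[j]}$ over $I$, and set
$$\psi_I(z)=P_I\,\psi(z+F^1,\dots,z+F^L),\qquad v_I=\frac{P_I[\ell'(f^*,Y)^2]}{\{P_I\ell''(f^*,Y)\}^2}.$$

**Lemma 5.** *Condition on $F^1,\dots,F^L$, with $\|F^i\|_\infty\le\delta$. From $G\sim n^{\beta/2}$ independent observations with law $P_I$ one can compute $V$ with the following properties, uniformly in $I$. Its mean $\mu_I$ does not depend on $G$, and*
$$\mu_I-d_I=-\{1+O(\delta)\}\psi_I(d_I)/h_I+O(1/n).\tag{9}$$
*The variable $\sqrt G(V-\mu_I)$ has bounded moments of every order and variance $v_I+o(1)$.*

*Proof.* Put $V_0=0$ and
$$V_{s+1}=V^1-\hat h_I^{-1}\hat P\,\psi(V^1+F^1,\dots,V^L+F^L),$$
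where $V^1,\dots,V^L$ are independent copies of $V_s$ and $\hat P$ averages over a fresh block. Take $V=V_{2L}$. Give every block except the final one $\lceil G/\log n\rceil$ observations, and give the final one the remaining $(1-o(1))G$.

By (6), $\psi_I(0)=O(\delta)$. Also $\psi_I'(z)=h_I+O(\delta+|z|)$ for $|z|\le1$. Hence $\psi_I$ has a root $z_I=O(\delta)$, and the mean value theorem gives
$$z_I-d_I=-\{1+O(\delta)\}\psi_I(d_I)/h_I.$$
The means obey $EV_{s+1}=EV_s-\psi_I(EV_s)/\hat h_I$. Each step multiplies the distance to $z_I$ by $O(\delta)$. Since $\delta^{2L}\le1/n$, (9) follows.

Now replace $\hat P$ by $P_I$ in the recursion. The result is a polynomial $\Psi$ in $V^1,\dots,V^L$ that is affine in each variable. Its coefficients are bounded, and its constant and linear coefficients are $O(\delta)$. By induction and Rosenthal's inequality, $|V_s|_t\le C\delta$. Telescoping as in (7) then gives
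$$|\Psi-E\Psi|_t\le C\delta|V_s-EV_s|_t.$$
Moreover $|(\hat P-P_I)(\psi-w_0)|_t\le C\delta(\log n/G)^{1/2}$. A second induction shows that, in every $t$-norm,
$$V_{s+1}-EV_{s+1}=-\hat h_I^{-1}(\hat P-P_I)w_0+O\big(\delta(\log n/G)^{1/2}\big).$$
The remainder is $o(G^{-1/2})$. The variance of $w_0/\hat h_I$ under $P_I$ is $v_I+O(\varepsilon)$, by (3). Applying this at the final step completes the proof. ∎

For $a\in\mathcal V$ not depending on $x_j$, let $Ta$ be the step function on $[0,1]$ that equals $P_I(w_1a)/h_I$ on $I$.

**Lemma 6.** *The Hilbert–Schmidt norm of $T$ is bounded, $E\|T(F^1-EF^1)\|^2\le C/n$, and in $L^2[0,1]$*
$$\sum_I\mu_I1_I-d_{[j]}=-T(F^1-EF^1)+o_{\rm pr}(n^{-1/2}).$$

*Proof.* If $a$ does not depend on $x_j$, then $P_I(w_la)=\langle u_{lI},a\rangle$, where
$$u_{lI}=\int_I\bar w_l\,dx_j\Big/\Pr(X_j\in I).$$
These functions are uniformly bounded, by Condition 1. The squared Hilbert–Schmidt norm of $T$ is at most $K^{-1}\sum_I\|u_{1I}\|^2/h_I^2\le C$. The second assertion follows from (c).

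Write $\psi_I(d_I)=P_I[w_1(F^1-EF^1)]+r_I$. Only the terms of $\psi$ with $l\ge2$ contribute to the variance of $r_I$. Applying (7) to the functions $d_I+F^i$ gives $\operatorname{Var}r_I\le C\varepsilon^2/n$.

By independence, $Er_I=P_I\sum_lw_l(d_I+EF^1)^l$. Compare this with $P_I\psi(d,\dots,d)$, which is $O(1/n)$ by (6). Using (b), we obtain
$$|Er_I|\le C\Big(\rho+K\int_I|d_{[j]}-d_I|\Big).$$
As $\check f\in\mathcal V$, Condition 5 gives $\|d_{[j]}-\sum_Id_I1_I\|\le M\rho$. Therefore
$$K^{-1}\sum_IEr_I^2\le C(\rho^2+\varepsilon^2/n)=o(1/n).$$
Substitution in (9) completes the proof. ∎

*Proof of Theorem 1.* Fix a small $\tau>0$. Use a fraction $\tau$ of the sample for the preliminary blocks, for $F^1,\dots,F^L$ and for $\tilde f_j$. For each remaining observation, condition on the cell that contains its $j$th predictor. These observations are then independent, and those in $I$ have law $P_I$. With probability tending to one, their number is
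$$n_I=(1-\tau+o(1))\,n\Pr(X_j\in I)\sim n^\beta$$
for all $I$ simultaneously.

Put $G_I=\lfloor\sqrt{n_I}\rfloor$. In each cell compute $G_I$ independent copies of the variable $V$ of Lemma 5, each from $G_I$ observations. Apply Lemma 4 to the copies of $\sqrt{G_I}\,V$, with $A=2/\beta$, and divide the output by $\sqrt{G_I}$. This produces $\hat v_I$ and $\xi_I$.

The errors in Lemma 4 sum to $O(K/n)=o(1)$. Hence, given the $\hat v_I$ and everything conditioned on so far, and outside an event of probability $o(1)$, the joint law of the $\xi_I$ is within $o(1)$ of
$$\bigotimes_IN(\mu_I,K\hat\sigma_I^2/n),\qquad\hat\sigma_I^2=\frac{n(\hat v_I+\tau)}{KG_I^2}.$$
Uniformly in $I$,
$$\hat\sigma_I^2=\frac1{1-\tau}\Big\{s_j^2(I)+\frac{\tau}{K\Pr(X_j\in I)}\Big\}+o_{\rm pr}(1).$$
Since $s_j^2(I)$ is bounded, this lies in $[c,s_j^2(I)+\kappa]$ when $\tau$ is small enough. Let $\hat\sigma=\hat\sigma_I$ on $I$.

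Let $Z(0)=0$, and let the increment of $Z$ over $I$ be
$$K^{-1}\Big(\xi_I+\check f_{[j]}|_I+\int\tilde f_j\Big).$$
Interpolate linearly, and on each cell add an independent Brownian bridge multiplied by $n^{-1/2}\hat\sigma_I$. A maximal coupling gives the stated representation, with $B$ independent of all the conditioning variables. Because $f_j^*=\check f_{[j]}+d_{[j]}+\int f_j^*$, Lemma 6 shows that
$$e=-T(F^1-EF^1)+\int(\tilde f_j-f_j^*)+o_{\rm pr}(n^{-1/2}).\tag{10}$$
This is $O_{\rm pr}(n^{-1/2})$ by Lemmas 3 and 6. ∎

## 4. Proof of Theorem 2

The perturbation (10) turns out to be detectable in only a few directions, and these can be estimated. We discard the corresponding coordinates of $Z$ and regenerate them from fresh data.

**Lemma 7.** *Let $\xi$ be a random vector in a Euclidean space. Suppose that $E\|\xi\|^2\le C$ and that $E\langle\xi,a\rangle^2\le C\lambda^2\|a\|^2$ for all $a$, where $0<\lambda\le1/2$. Let $\zeta$ be an independent standard normal vector. The total variation distance between the laws of $\xi+\zeta$ and $\zeta$ is $O(1/\log(1/\lambda))$, uniformly in the dimension.*

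*Proof.* Put $R=\frac12\log(1/\lambda)$. Replacing $\xi$ by $\bar\xi=\xi1\{\|\xi\|^2\le R\}$ costs at most $C/R$. With primes denoting independent copies, the $\chi^2$ divergence of $\bar\xi+\zeta$ from $\zeta$ is
$$Ee^{\langle\bar\xi,\bar\xi'\rangle}-1\le e^RE|\langle\xi,\xi'\rangle|\le Ce^R\lambda=C\lambda^{1/2}.$$
The total variation distance is at most the square root of this divergence. ∎

*Proof of (i).* Divide the sample into $J+1$ parts of equal size. For $1\le j\le J$, apply Theorem 1 to part $j$, with $\kappa=1$. Add independent Gaussian noise to bring the noise level up to $\sigma n^{-1/2}$, where $\sigma$ is a sufficiently large constant. Call the result $Z^{(j)}$. We condition throughout on the preliminary blocks of all $J+1$ parts, and we fix $\lambda\in(0,1/2]$.

Fix $j$, and let $\Pi^j$ be the projection onto step functions of $x_j$. Then $T=(\Pi^jH\Pi^j)^{-1}\Pi^jH$, where the inverse is taken on those step functions. Define $\hat T$ in the same way from $\hat H$. Lemma 2 gives $\|\hat T-T\|\le C\varepsilon$.

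Let $\mathcal W_j\subset L^2[0,1]$ be spanned by the constant function and by the left singular vectors of $\hat T$ whose singular values exceed $\lambda$. Let $\Pi_j^\perp$ project onto its orthogonal complement. Corresponding singular values of $T$ and $\hat T$ differ by at most $C\varepsilon$. By Lemma 6, for large $n$,
$$\dim\mathcal W_j\le C\lambda^{-2},\qquad\|\Pi_j^\perp T\|\le2\lambda.$$

Consider the integrals $\int\phi\,dZ^{(j)}$ with $\phi\perp\mathcal W_j$. The constant in (10) does not affect them, and the term $o_{\rm pr}(n^{-1/2})$ changes their joint law by $o(1)$. By (c) and Lemma 6, the vector
$$\xi=-\sigma^{-1}\sqrt n\,\Pi_j^\perp T(F^1-EF^1)$$
satisfies the hypotheses of Lemma 7. The joint law of these integrals is therefore within $C/\log(1/\lambda)+o(1)$ of their law under (i).

It remains to supply the other coordinates. Let $\theta$ be the vector consisting of $f_0^*$ and the numbers $\langle f_j^*,\phi\rangle$, where $\phi$ runs through an orthonormal basis of $\mathcal W_j$ and $1\le j\le J$. Its dimension is bounded for fixed $\lambda$.

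Apply Lemma 3 to the last part of the sample, $G=\lceil\log n\rceil$ times with $m\sim n/G$. This gives independent, identically distributed estimates $\tilde\theta_1,\dots,\tilde\theta_G$ with bias $O(\rho)$. Every unit linear functional of $(n/G)^{1/2}(\tilde\theta_1-E\tilde\theta_1)$ has fourth moment bounded by a constant that does not depend on $\lambda$. So the covariance matrix $\Sigma$ of this vector has norm at most some $C_0$, also independent of $\lambda$. Take $\sigma^2\ge C_0+1$.

Let $\bar\theta$ be the mean of the $\tilde\theta_i$, and let $\hat\Sigma$ be $n/G$ times their sample covariance matrix. With $\zeta$ an independent standard normal vector, put
$$\hat\theta=\bar\theta+n^{-1/2}(\sigma^2\mathrm{Id}-\hat\Sigma)^{1/2}\zeta.$$
Take any sequence of distributions and admissible preliminary blocks, and pass to a subsequence on which the dimension is constant and $\Sigma\to\Sigma_\infty$. Then $\hat\Sigma\to\Sigma_\infty$ in probability. By Lyapunov's theorem, $\sqrt n(\bar\theta-\theta)$ converges in law to $N(0,\Sigma_\infty)$.

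The added normal noise is nondegenerate in the limit. Hence, apart from an event of vanishing probability, $\sqrt n(\hat\theta-\theta)$ has a density converging pointwise to that of $N(0,\sigma^2\mathrm{Id})$. Scheffé's lemma gives convergence in total variation. The convergence is uniform because the sequence was arbitrary.

Let $Z_0$ be the first coordinate of $\hat\theta$, and set
$$Z_j(t)=\int\Pi_j^\perp1_{[0,t]}\,dZ^{(j)}+\sum_\phi\hat\theta_{j\phi}\int_0^t\phi.$$
The $J+1$ parts of the sample are independent. So are the projections of white noise on orthogonal subspaces. The law of $(Z_0,\dots,Z_J)$ is therefore within $C/\log(1/\lambda)+o(1)$ of the law in (i). That law does not depend on the preliminary blocks, so the conditioning can be removed. Since $\sigma$ does not depend on $\lambda$, we may let $\lambda=\lambda_n$ tend to zero sufficiently slowly. ∎

*Proof of (ii).* We use the following consequence of the main theorem of Holtz, Nazarov and Peres (2011). Let $\chi:[0,1]\to(0,1)$ be infinitely differentiable, and let $s>0$. Using auxiliary randomness and tosses of a coin with unknown success probability $\pi$, one can generate a coin with success probability exactly $\chi(\pi)$. The number $N$ of tosses required satisfies $\sup_\pi\Pr(N>t)\le Ct^{-s}$.

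By (i), we may start from the exact white noise observations and treat each $j$ separately. Let $\vartheta_I$ be the average of $f_j^*$ over $I$. The variables $K\int_IdZ_j$ are independent and $N(\vartheta_I,\sigma^2K/n)$. Add noise and use the sufficiency of the normal mean to turn each of them into $m=\lfloor n/(\sigma^2K)\rfloor$ independent $N(\vartheta_I,1)$ variables. Their signs are coins with success probability $\Phi(\vartheta_I)$, where $\Phi$ is the standard normal distribution function.

Choose $\chi$ so that
$$\chi(\Phi(\vartheta))=\frac{b_3(\vartheta)-y_-}{y_+-y_-},\qquad|\vartheta|\le C_*.$$
Each generated coin then gives a response in $\{y_-,y_+\}$ with mean $b_3(\vartheta_I)$. Take $s$ large and then $c_1$ small. Since $m\sim n^\beta$, Rosenthal's inequality shows that $m$ tosses suffice for $\lfloor c_1m\rfloor$ responses, except with probability $o(1/K)$.

Draw $\lfloor c_0n\rfloor$ independent uniform points. If $c_0$ is small, then with probability tending to one no cell receives more than $\lfloor c_1m\rfloor$ of them. Give each point the next unused response from its cell. The resulting law is within $o(1)$ of that of a random sample from $Q_{\Pi_Kf_j^*}$. The Kullback–Leibler divergence between such a sample and one from $Q_{f_j^*}$ is at most $Cn\rho^2=o(1)$. ∎

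## 5. Proof of Theorem 3

Let $\varphi$ be a smooth function supported in $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. Let $N=An$, where $A$ is a large fixed integer. For independent random signs $\omega_0,\dots,\omega_{N-1}$, put
$$h_\omega(t)=N^{-1/2}\sum_k\omega_k\varphi(Nt-k).$$
These functions satisfy a common Hölder condition of order $1/2$. Let $X$ be uniform, and let $Y$ take two fixed values in $S$, one on each side of $b_3(0)$, with $E(Y\mid X)=b_3(h_\omega(X_1))$. For large $M$ and $n$ this distribution belongs to $\mathcal P$, and $f_1^*=h_\omega$.

Given a process $Z_1$, let $\hat\omega_k\in\{-1,1\}$ be the sign of $\int\varphi(Nt-k)\,dZ_1(t)$, defined through integration by parts. Put $U=N^{-1/2}\sum_k\omega_k\hat\omega_k$.

Under the law in (i), the products $\omega_k\hat\omega_k$ are independent, with mean $2\Phi(\sqrt n/(\sigma N))-1$. Hence
$$\Pr(U>0)\to\Phi\big(\sigma^{-1}\sqrt{2/(\pi A)}\big).\tag{11}$$

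Suppose instead that $Z_1$ is a statistic. Let $n_k$ be the number of observations whose first predictor lies in the $k$th of the $N$ intervals. Given the sample and the auxiliary randomness, the $\hat\omega_k$ are fixed and the $\omega_k$ are independent. Each observation changes the log odds of one sign by at most $CN^{-1/2}$, where $C$ does not depend on $A$. The conditional mean of $\omega_k$ is thus at most $Cn_kN^{-1/2}$ in absolute value.

It follows that $U$ has conditional mean at most $Cn/N=C/A$, and conditional variance between $1-CnN^{-3/2}$ and $1$. By the Berry–Esseen theorem,
$$\limsup_n\Pr(U>0)\le\Phi(C/A).$$
For large $A$ this is strictly less than the limit in (11). The total variation distance in (i), averaged over $\omega$, therefore stays bounded away from zero. ∎
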